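\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Continuation Newton methods and a moment-correction strategy for
underdetermined polynomial systems with one dominant degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $m$ real polynomial equations of any fixed degree $d\ge2$ in $n$
unknowns, with orthonormal leading forms. Suppose that $\eps$ bounds the spectral
norms of the following matrices: the flattenings of the leading coefficient tensor
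that split its variable indices, the flattenings of the lower Hermite coefficients,
and the flattenings of a tensor representing the right-hand side. We prove that if
$\eps\le c_d(\log 2m)^{-10d^2}$, then the system has a real solution at which the
Jacobian matrix has full row rank. Under the same condition, a randomized
continuation method uses polynomially many real arithmetic operations and, with
probability at least $3/4$, finds a point from which the generalized Newton method
converges quadratically. The coefficients need not be random, and $m$ can be as
large as $n$ divided by a power of $\log n$. Examples show that the conclusion can
fail when two dominant degrees are mixed, or when one of the flattenings is left
uncontrolled.
\end{abstract}

\section{Introduction}

Feasibility problems in optimization and control lead to systems
\begin{align}
  F(x)=b, \label{SYS}
\end{align}
where $F:\R^n\to\R^m$ and $m<n$. Write $J=F'$, and let $J^+$ be its Moore--Penrose
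inverse. A classical approach \cite{BenIsrael,Davidenko,Tanabe} is to follow the
generalized Newton flow
\begin{align}
  \frac{dx}{dt}=-J(x)^+\bigl(F(x)-b\bigr). \label{FLOW}
\end{align}
Luo and Xiao \cite{LX} discretize this flow by a linearized implicit Euler method,
whose damping factor is $\alpha=\Delta t/(1+\Delta t)$, and they keep the Jacobian
matrix frozen for as long as it predicts the residual well. Their analysis assumes
that a solution exists and that the smallest singular values of the Jacobian
matrices stay above some $\sigma>0$. One would like to deduce both properties from
the equations before the iteration starts.

The obstacle is the number of equations. If $J$ has the Lipschitz constant $L$,
the usual theory is governed by $h=L\|F(x_0)-b\|/\sigma^2$. A test of Kantorovich
type at $x_0$ needs $h=O(1)$. If nonsingularity is assumed everywhere, damped
Newton methods reach the fast local phase in $O(h)$ steps \cite{PT}, and this order
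is optimal for methods of Gauss--Newton type \cite{YG}. When every component of the
initial residual is of order one, $h$ carries a factor $\sqrt m$. Thus the usual
test asks the curvature to decrease like a power of $m$. By contrast, for most test
problems in \cite{LX}, the number of Jacobian evaluations is nearly the same for
$m=10$ and for $m=1999$.

For quadratic forms, Barvinok and Rudelson \cite{BR} gave a solvability test in
terms of the coefficients. If the symmetric matrices $A_1,\dots,A_m$ are
orthonormal and $\|\sum_iA_i^2\|\le\eta/m$ for a small absolute constant $\eta$,
then the equations $x^TA_ix=\operatorname{tr}A_i$ have a real solution. This
threshold is again a power of $m$. The proof uses the Fourier transform of Gaussian
quadratic forms, and it gives no algorithm. In higher degree, Montanari and Subag
\cite{MS} solve $n-O(\sqrt{n\log n})$ real homogeneous equations in polynomial
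time, with high probability, when the coefficients are independent Gaussian
variables.

In this article we give a test that applies to an individual system of any fixed
degree $d$, and whose threshold is a power of $\log m$. We expand $F$ in Hermite
polynomials and orthonormalize its leading forms. The test has three parts. The
leading tensor must be spread out, the lower Hermite coefficients must be small,
and the right-hand side must be represented by a small tensor. Each part says that
certain explicit matrices have spectral norm at most $\eps$ (Assumption
\ref{ASS}). We prove that
\[
  \eps\le c_d(\log 2m)^{-10d^2}
\]
implies the existence of a regular real solution, and that a randomized method
approximates one in polynomial time (Theorem \ref{MAIN}). Our main concern is
$d\ge3$, where we know of no earlier result of this kind. For comparison, in the
setting of \cite{BR} one has $\eps^2=\|\sum_iA_i^2\|$.

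The method takes one implicit Euler step from a Gaussian point with a frozen
Jacobian matrix. It expands this step in powers of $\alpha$ and sums the series at
$\alpha=1$, which corresponds to $\Delta t=\infty$. At every order we add a
correction that fixes the first $d$ moments of the random iterate. This removes the
terms that grow with the dimension. A graph argument then shows that the remaining
nonlinear terms are small.

Several ingredients come from other work. Summing a series in a homotopy parameter
is the principle of Liao's method \cite{Liao}. Small contractions of Hermite
tensors appear in the central limit theorem of Nualart and Peccati \cite{NP} and in
the eigenregularity of De and Servedio \cite{DS}. Our corrections are modelled on
the subtraction of tadpole diagrams in field theory, and we organize them by Appell
products \cite{GS}. Estimating a contraction by orienting its graph follows Mingo
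and Speicher \cite{MSp}, and the use of all flattening norms follows Deng, Nahmod
and Yue \cite{DNY}.

Section 2 states the assumption and constructs the method. Section 3 proves the
existence and convergence theorem. Section 4 gives systems to which the theorem
applies and systems that show its limits. Section 5 concludes.

\section{Continuation Newton methods with moment corrections}

Throughout, $d\ge2$ is fixed and $\xi$ is a standard Gaussian vector in $\R^n$. We
write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the
Frobenius norm. For tensors, $U[V]$ is the contraction of the last indices of $U$
with all indices of $V$, and $\Sym$ is the average over all permutations of the
indices. The coefficient of $\alpha^j$ in $u$ is $[\alpha^j]u$.

\subsection{The Hermite expansion and the assumption}

The symmetric Hermite tensors $H_k(x)$ are defined by
\[
  \exp\Bigl(\langle\theta,x\rangle-\tfrac12\|\theta\|^2\Bigr)
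  =\sum_{k\ge0}\frac1{k!}\langle H_k(x),\theta^{\otimes k}\rangle .
\]
Thus $H_1(x)=x$ and $H_2(x)=xx^T-I$. Every tensor-valued polynomial $u$ has the
expansion $u=\sum_qU_q[H_q]$, where $U_q=\E[u(\xi)\otimes H_q(\xi)]/q!$.

Let $F$ have degree $d$. By moving a constant to the right-hand side of
\eqref{SYS}, we arrange that $\E F(\xi)=0$. Then
\begin{align}
  F(x)=\sum_{k=1}^dT_k[H_k(x)],\qquad J(x)=\sum_{k=1}^dk\,T_k[H_{k-1}(x)].
  \label{HERM}
\end{align}
The tensor $T_k$ has one \emph{equation index} $i$ and $k$ \emph{variable indices}
$j_1,\dots,j_k$, in which it is symmetric. The slices $T_{d,i}$ are the coefficient
tensors of the leading forms. We suppose that they are linearly independent. After
an invertible recombination of the equations,
\begin{align}
  \langle T_{d,i},T_{d,i'}\rangle=\delta_{ii'}. \label{NORMAL}
\end{align}

A \emph{flattening} of a tensor is a matrix obtained by dividing its indices into
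two nonempty groups, one for the rows and one for the columns. We denote the
largest spectral norm of a flattening of $U$ by $\|U\|_\flat$.

\begin{assumption}\label{ASS}
Equations \eqref{HERM} and \eqref{NORMAL} hold, and for a number $\eps\in(0,1]$:
\begin{enumerate}
\item[(a)] for $1\le a\le d-1$, the flattening of $T_d$ with rows
$(i,j_1,\dots,j_a)$ and columns $(j_{a+1},\dots,j_d)$ has norm at most $\eps$;
\item[(b)] $\|T_k\|_\flat\le\eps$ for $1\le k\le d-1$;
\item[(c)] $b=T_d[K]$ for a given symmetric tensor $K$ of order $d$ with
$\|K\|_\flat\le\eps$.
\end{enumerate}
\end{assumption}

The only other flattening of $T_d$ separates $i$ from all variable indices. It has
norm one, so $\|T_d\|_\flat=1$. The matrix in (a) with $a=d-1$ has $n$ columns and
squared Frobenius norm $m$. Therefore
\begin{align}
  m\le\eps^2n. \label{MN}
\end{align}

\begin{remark}\label{REMK}
The tensor $K=\sum_ib_iT_{d,i}$ always satisfies $T_d[K]=b$. With this choice,
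Assumption \ref{ASS} can be checked by linear algebra in polynomial time. Part (a)
gives $\|K\|_\flat\le\eps\|b\|$, so (c) follows from (a) when $\|b\|\le1$. For a
standard Gaussian vector $b$, whose length is about $\sqrt m$, part (a) and the
matrix Khintchine inequality \cite[Theorem 4.1.1]{Tropp} give
$\E\|K\|_\flat=O_d(\eps\sqrt{\log n})$. One may also substitute $x=x_0+By$ before
applying the test, so the standard Gaussian can be replaced by any other.
\end{remark}

\subsection{The implicit Euler step with a frozen Jacobian matrix}

Put $\gamma=1/(d\cdot d!)$. We shall see that $\gamma J(\xi)J(\xi)^T$ is close to
$I$ with high probability when $\eps$ is small. Hence $\gamma J(\xi)^T$ can stand
in for $J^+$. The implicit Euler step for \eqref{FLOW} from $\xi$ becomes
\[
  x=\xi+\gamma J(\xi)^T\lambda,\qquad
  \lambda=-\Delta t\,\bigl(F(x)-b\bigr)
  =-\frac{\alpha}{1-\alpha}\bigl(F(x)-b\bigr).
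\]
We look for power series $x=\sum_{j\ge0}\alpha^jx_j$ and
$\lambda=\sum_{j\ge1}\alpha^j\lambda_j$ with $x_0=\xi$, and we write
$x^{(j)}=\sum_{i\le j}\alpha^ix_i$. Comparing coefficients in the second equation,
and stopping at an order $N$, we set
\begin{align}
  \lambda_j=b-\sum_{i=0}^{j-1}[\alpha^i]F\bigl(x^{(j-1)}\bigr)\quad(1\le j\le N),
  \qquad \lambda_j=0\quad(j>N). \label{LAM}
\end{align}
The first equation would give $x_j=\gamma J(\xi)^T\lambda_j$. We now modify this
choice.

\subsection{The moment-correction strategy}

A small change in the distribution of $x$ can cause a large change in $F(x)$. For
example, if $F(x)=(\|x\|^2-n)/\sqrt n$, then replacing the covariance $I$ by
$(1+\delta)I$ shifts the mean of $F$ by $\delta\sqrt n$. To exclude such shifts,
we aim at
\[
  \E H_l(x)=\alpha K_l\quad(1\le l\le d),\qquad
  \text{where } K_d=K \text{ and } K_l=0 \text{ for } l<d.
\]
For this purpose we take
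\begin{align}
  x_j(\xi)=\gamma J(\xi)^T\lambda_j(\xi)+\sum_{l=1}^dP_{j,l}[H_{l-1}(\xi)],
  \label{XJ}
\end{align}
where the tensor $P_{j,l}$ is a sample mean of
\begin{align}
  Y_{j,l}(\xi)=\frac1{l!}[\alpha^j]\Bigl(\alpha K_l-H_l\bigl(x^{(j-1)}\bigr)\Bigr)
  -\frac{\gamma}{(l-1)!}\bigl(J(\xi)^T\lambda_j\bigr)\otimes H_{l-1}(\xi).
  \label{Y}
\end{align}
Once the tensors $P_{i,l}$ are fixed, all these quantities are polynomials in
$\xi$. From now on, $\E$ is the expectation over $\xi$ with these tensors held
fixed.

Let $e_{j,l}=P_{j,l}-\E Y_{j,l}$ be the sampling error. Let $\Pi$ delete the
Hermite components of degree less than $d$. Then \eqref{XJ} reads
\begin{align}
  x_j&=\gamma\,\Pi\bigl(J(\xi)^T\lambda_j\bigr)+\sum_{l=1}^dR_{j,l}[H_{l-1}(\xi)],
  \label{SPLIT}\\
  R_{j,l}&=\frac1{l!}[\alpha^j]\Bigl(\alpha K_l-\E H_l\bigl(x^{(j-1)}\bigr)\Bigr)
  +e_{j,l}. \nonumber
\end{align}
In particular, $R_{j,l}-e_{j,l}$ is symmetric. Adding $\alpha^jx_j$ to $x^{(j-1)}$
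changes $[\alpha^j]\E H_l$ by
$l\Sym\E[x_j\otimes H_{l-1}(\xi)]=l!\Sym R_{j,l}$. Consequently,
\begin{align}
  [\alpha^i]\Bigl(\E H_l\bigl(x^{(j)}\bigr)-\alpha K_l\Bigr)=l!\Sym e_{i,l}
  \qquad(1\le i\le j), \label{MATCH}
\end{align}
and the coefficient of $\alpha^0$ is zero. Algorithm \ref{ALG} collects these
steps. Its constants $C_0$ and $C_2$ depend only on $d$.

\begin{algorithm}[ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{The continuation Newton method with moment corrections}\label{ALG}
\begin{algorithmic}[1]
\REQUIRE The tensors $T_1,\dots,T_d$ and $K$.
\STATE Set $N=\lceil C_0\log 2m\rceil$, $N'=N+\lceil2\log_2n\rceil$ and
$S=\lceil n^{C_2}\rceil$.
\FOR{$j=1,\dots,N'$}
\STATE Draw $S$ new independent standard Gaussian vectors.
\STATE At each of them, compute $x_1,\dots,x_{j-1}$, $\lambda_j$ and
$Y_{j,1},\dots,Y_{j,d}$ from \eqref{LAM}--\eqref{Y}.
\STATE Store the sample mean of $Y_{j,l}$ as $P_{j,l}$, for $l=1,\dots,d$.
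\ENDFOR
\STATE Draw a new standard Gaussian vector $\xi$ and set
$y_0=\sum_{j=0}^{N'}x_j(\xi)$.
\STATE Iterate $y_{k+1}=y_k-J(y_k)^+\bigl(F(y_k)-b\bigr)$ for $k=0,1,\dots$
\end{algorithmic}
\end{algorithm}

\begin{remark}
Before the last line, the method evaluates one Jacobian matrix per Gaussian sample
and solves no linear system. The coefficients in $\alpha$ are obtained by
arithmetic on truncated power series. The polynomials $x_j(\xi)$ are only evaluated
at points; they are never expanded in monomials.
\end{remark}

\section{Algorithm analysis}

In this section, $C$ denotes a positive constant that depends only on $d$ and may
change from line to line. It does not depend on the constants $C_0\ge3$ and $C_1$,
which will be chosen large in terms of $d$. We put
\begin{align}
  \rho=2d^2N,\qquad \Lambda=\rho^{2d^2},\qquad A=C_1\rho^d\Lambda,\qquad
  \eps=A^{-4}, \label{PAR}
\end{align}
and we suppose in all lemmas that Assumption \ref{ASS} holds with this $\eps$. By
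\eqref{MN}, we have $1/n\le\eps^2/m$. Also, $\rho$ is even, $\rho\ge8d$ and
$m^{1/\rho}\le2$.

We begin with contractions of tensors. A \emph{network} is a finite family of
tensors, called vertices, whose indices are called legs. Some legs belonging to
different vertices are paired and summed over. The other legs are \emph{free}, and
they index the value of the network. The network is \emph{admissible} if it is
connected and, after the deletion of any one vertex, every remaining component
contains a free leg of the original network.

Fix a flattening of the value, that is, a division of the free legs into nonempty
sets $\mathcal I$ and $\mathcal O$. A \emph{route} is a path without repeated
vertices that enters by a leg in $\mathcal I$ and leaves by a leg in $\mathcal O$.
It is \emph{good} if it enters and leaves some vertex that is a multiple of $T_d$
by two variable legs.

\begin{lemma}\label{NET}
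Every flattening of an admissible network with vertices $U_1,\dots,U_p$ has norm at
most $\prod_i\|U_i\|_\flat$. If the flattening has a good route, then its norm is
at most $\eps\prod_i\|U_i\|_\flat$.
\end{lemma}

\begin{proof}
Attach the legs in $\mathcal I$ to a new vertex $s$ and those in $\mathcal O$ to a
new vertex $t$, and add the edge $st$. By admissibility, this graph remains
connected after the deletion of any vertex. Choose a route, a good one if possible.
Together with $st$ it forms a cycle. In a $2$-connected graph, any cycle can be
extended to a spanning subgraph by successively adding paths whose two ends are
distinct old vertices and whose inner vertices are new \cite[Section 3.1]{Diestel}.

Order the vertices of the route from $s$ to $t$. Whenever a path is added, insert
its inner vertices, in their order along the path, immediately after its earlier
end. In the resulting order, $s$ is first, $t$ is last, and every other vertex has
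an earlier and a later neighbour. This is an $st$-numbering \cite{LEC}.

Regard each $U_i$ as a linear map from its legs leading to earlier vertices to its
legs leading to later vertices. This map is a flattening of $U_i$. The flattening
of the network is the composition of these maps, each tensored with an identity.
This proves the first bound. On a good route, some multiple of $T_d$ has a variable
leg on each side. Its flattening is then covered by Assumption \ref{ASS}(a), which
supplies the factor $\eps$.
\end{proof}

Networks arise from the product formula for Hermite polynomials
\cite[Theorem 3.15]{Janson}:
\begin{align}
  U_1[H_{q_1}(\xi)]\otimes\cdots\otimes U_p[H_{q_p}(\xi)]
  =\sum_\pi U_\pi[H_{q_1+\cdots+q_p-2|\pi|}(\xi)]. \label{WICK}
\end{align}
Here we call the last $q_i$ legs of $U_i$ \emph{Gaussian}. The sum runs over all
partial pairings $\pi$ of Gaussian legs of different vertices, $|\pi|$ is the
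number of pairs, and $U_\pi$ is the value of the resulting network. The expectation
is the sum over the complete pairings.

For a tensor-valued polynomial $u=\sum_qU_q[H_q(\xi)]$, define
\[
  \|u\|_\rho=\sum_q\rho^q\|U_q\|_\flat .
\]
If $u$ is vector-valued, we use this norm only when $\E u=0$. Symmetrizing the
Gaussian legs does not increase $\|\cdot\|_\flat$, so unsymmetrized coefficients
may be used for upper bounds.

\begin{lemma}\label{MOM}
Let $u$ have degree at most $\rho$. Then every entry of $u(\xi)$ has $L^\rho$ norm
at most $\|u\|_\rho$. If $u$ has at least two indices and the first has range $m$,
then, as a matrix with $m$ rows, it satisfies $\E\|u(\xi)\|\le2\|u\|_\rho$.
\end{lemma}

\begin{proof}
By the triangle inequality, we may take $u=U[H_q]$. The Gaussian legs of $\rho$
copies of $U$ have at most $(\rho q)^{\rho q/2}\le\rho^{\rho q}$ complete pairings.

An entry of $u$ has the form $V[H_q]$ with $\|V\|_F\le\|U\|_\flat$. By the
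Cauchy--Schwarz inequality, each pairing contributes at most $\|V\|_F^\rho$ to its
$\rho$th moment. This proves the first assertion.

In $\E\operatorname{tr}(uu^T)^{\rho/2}$, each pairing contributes the trace of an
$m\times m$ matrix. This matrix is a network consisting of a chain of $\rho$ copies
of $U$, with a free leg at each end and some further edges. Such a network is
admissible. Lemma \ref{NET} gives
$\E\|u\|^\rho\le m\rho^{\rho q}\|U\|_\flat^\rho$, and $m^{1/\rho}\le2$.
\end{proof}

For polynomials in $\alpha$, we use the norms
\[
  |u|=\sum_i2^i\bigl\|[\alpha^i]u\bigr\|_\rho,\qquad
  |V|_F=\sum_i2^i\bigl\|[\alpha^i]V\bigr\|_F,
\]
the second only when $V$ does not depend on $\xi$. We write $u_{\le j}$ for the
truncation of $u$ after $\alpha^j$.

Fix $0\le j\le N'$ and let $x=x^{(j)}$. Put
$\lambda_i^\circ=\lambda_i-\E\lambda_i$. Since $J$ has degree $d-1$, we may replace
$\lambda_i$ by $\lambda_i^\circ$ in \eqref{SPLIT}. Thus
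\begin{align}
  x=\xi+\gamma\,\Pi\bigl(J(\xi)^T\lambda^\circ\bigr)+R+\E x, \label{DEC}
\end{align}
where
\[
  \lambda^\circ=\sum_{i=1}^j\alpha^i\lambda_i^\circ,\qquad
  R_l=\sum_{i=1}^j\alpha^iR_{i,l},\qquad R=\sum_{l=2}^dR_l[H_{l-1}(\xi)].
\]
We have $\lambda_1^\circ=-F(\xi)$. We denote the rest of $\lambda^\circ$ by
$\mu=\sum_{i=2}^j\alpha^i\lambda_i^\circ$.

Expand \eqref{DEC} in Hermite components and in powers of $\alpha$. We call each
resulting term a \emph{factor}. Every factor has one \emph{vector leg}, which is
the index of $x$. Apart from constants, there are three kinds of factors.
\begin{itemize}
\item The factor $\xi$ is a single vertex $I_n$ with one Gaussian leg.
\item A factor from $R$ is a single vertex $R_{i,l}$ with $l-1$ Gaussian legs.
\item A \emph{Newton factor} consists of a \emph{Jacobian vertex} $\gamma kT_k$,
with $k-1$ Gaussian legs, and a \emph{multiplier vertex}, which is a Hermite
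coefficient of some $\lambda_i^\circ$. They are joined along the equation index by
an edge that we call the \emph{link}. Their Gaussian legs may be paired with each
other. The effect of $\Pi$ is that at least $d$ Gaussian legs must escape this
internal pairing.
\end{itemize}
The Jacobian vertex has at most $d-1$ Gaussian legs. Hence:
\begin{align}
  \begin{gathered}
  \text{every multiplier vertex has a Gaussian leg}\\
  \text{that is not paired with its own Jacobian vertex.}
  \end{gathered}\label{ESC}
\end{align}

By induction from \eqref{LAM} and \eqref{XJ}, we have $\deg x_i\le1+(2d-2)i$ and
$\deg\lambda_i\le d+(2d-2)(i-1)$. Since $\lambda_i=0$ for $i>N$, a factor has at
most $2dN$ Gaussian legs. Thus $d$ factors have at most $\rho$ of them.

By \eqref{WICK}, $x^{\otimes k}$ is a sum of \emph{diagrams}, each given by $k$
factors and a partial pairing of their Gaussian legs. We call the connected
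components of a diagram its \emph{clusters}. A cluster is \emph{closed} if it has
no unpaired Gaussian leg. Let $W_k$ be the sum of the diagrams without a closed
cluster, with $W_0=1$. Let $\kappa_k$ be the sum of the diagrams that consist of
one closed cluster. These are the Appell powers and the cumulant tensors of $x$
\cite{GS}. Constant factors occur only in $\kappa_1$, and $\E W_k=0$ for $k\ge1$.

Put $M_l=\E H_l(x)$ and $\Delta_l=\kappa_l(x)-\kappa_l(\xi)$. Separating the closed
clusters of a diagram gives, as formal series in $\theta$,
\[
  e^{\langle\theta,x\rangle}
  =\E e^{\langle\theta,x\rangle}\sum_{k\ge0}
  \frac{\langle W_k,\theta^{\otimes k}\rangle}{k!},\qquad
  \E e^{\langle\theta,x\rangle}
  =\exp\sum_{k\ge1}\frac{\langle\kappa_k,\theta^{\otimes k}\rangle}{k!}.
\]
Multiply both identities by $e^{-\|\theta\|^2/2}$. The first yields
\begin{align}
  H_k(x)=\sum_{l=0}^k\binom kl\Sym(M_l\otimes W_{k-l}). \label{APP}
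\end{align}
The second yields the following fact.
\begin{align}
  \begin{gathered}
  M_l-\Delta_l\text{ is a universal tensor polynomial in }M_1,\dots,M_{l-1},\\
  \text{and also in }\Delta_1,\dots,\Delta_{l-1},
  \text{ without constant or linear terms.}
  \end{gathered}\label{CUM}
\end{align}
We define
\[
  \mathcal F=\sum_{k=1}^dT_k[W_k],\qquad
  \mathcal J=\sum_{k=1}^dk\,T_k[W_{k-1}],\qquad
  Z=\sum_{1\le l<k\le d}\binom klT_k[M_l\otimes W_{k-l}].
\]
Then \eqref{APP} gives
\begin{align}
  F(x)-\E F(x)=\mathcal F+Z. \label{FZ}
\end{align}

The next lemma is the main estimate. The first Newton term $x_1$ is not small in
our norms, so the gain has to come from the shape of the diagrams.

\begin{lemma}\label{EXP}
Suppose that $|\mu|\le1$ and $|R|\le1$. Then
\begin{align}
  \bigl|U[W_k]\bigr|&\le C\Lambda\|U\|_\flat, \label{E0}\\
  \bigl|\mathcal F-F(\xi)-\lambda^\circ\bigr|&\le C\Lambda(\eps+|R|), \label{E1}\\
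  \bigl|\gamma\mathcal JJ(\xi)^T-I\bigr|&\le C\Lambda(\eps+|R|), \label{E2}\\
  \bigl|\Delta_l-l!\Sym R_l\bigr|&\le C\Lambda\bigl(\eps+(|R|+|\mu|)^2\bigr)
  \qquad(2\le l\le d). \label{E3}
\end{align}
In \eqref{E0}, $0\le k\le d$, and $U$ is any fixed tensor with at least
$\max\{k+1,2\}$ indices.
\end{lemma}

\begin{proof}
(i) \emph{Admissibility.} A term of $U[W_k]$ is a network in which the \emph{root}
$U$ has a free leg and is joined to the vector leg of every factor. If we delete
the root, the components are the clusters, and each has a free leg. If we delete
another vertex, all remaining vertices stay connected to the root, except possibly
the multiplier vertex of a deleted Jacobian vertex. By \eqref{ESC}, that vertex has
a free leg or is joined to another factor. So the network is admissible.

A term of $\kappa_l$ with $l\ge2$ is connected, and every factor has a free vector
leg. By \eqref{ESC}, every multiplier vertex is joined to another factor. So this
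network is admissible too.

(ii) \emph{Summation.} Give a vertex $V$ with $q$ Gaussian legs the weight
$\rho^q\|V\|_\flat$. The weight of a factor carrying $\alpha^i$ is $2^i$ times the
product of the weights of its vertices. There are at most $(\rho^2/2)^r/r!$
pairings with $r$ pairs, and each lowers the Hermite degree by $2r$. By Lemma
\ref{NET}, the diagrams built from a given root and given factors therefore
contribute to $|\cdot|$ at most $\sum_r2^{-r}/r!\le2$ times the product of the
weights. Those in which every flattening has a good route contribute at most $\eps$
times this bound.

We have $\gamma\|J(\xi)\|_\rho\le\rho^{d-1}$ and $\|F(\xi)\|_\rho\le2\rho^d$. Hence
the total weight of all nonconstant factors is at most
\[
  \rho+\rho^{d-1}(4\rho^d+|\mu|)+|R|\le\rho^{2d}.
\]
This proves \eqref{E0}.

Call a vertex \emph{lower} if it is a root, a Jacobian vertex or a coefficient of
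$\lambda_1^\circ$ that comes from $T_k$ with $k<d$. Call it \emph{minor} if it
comes from $R$ or $\mu$. The factors with a lower vertex have total weight at most
$C\eps\rho^{2d}$, and a lower root has weight at most $C\eps$. The factors with a
minor vertex have total weight at most $(|R|+|\mu|)\rho^{2d}$, and those from $R$
have total weight $|R|$.

(iii) \emph{Proof of \eqref{E1}.} The terms of $\mathcal F$ in which every factor
is $\xi$ add up to $F(\xi)$. Call a term \emph{principal} if its root is $T_d$, one
factor is a Newton factor, and the other $d-1$ factors are copies of $\xi$ that are
all paired with its Jacobian vertex. That vertex must be $\gamma dT_d$. There are
$d$ positions for the Newton factor and $(d-1)!$ pairings. By \eqref{NORMAL}, the
principal terms add up to $d!\,\gamma d\,\lambda^\circ=\lambda^\circ$.

The other terms with a lower vertex or a factor from $R$ contribute at most
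$C\Lambda(\eps+|R|)$. Consider any remaining term. Its root is $T_d$, its factors
are copies of $\xi$ and at least one Newton factor, and it is not principal. We
show that each of its flattenings has a good route. After transposing, we may
assume that the equation leg of the root lies in $\mathcal I$.

Suppose first that some cluster has no leg in $\mathcal O$. It then has a leg in
$\mathcal I$, and another cluster has a leg in $\mathcal O$. A route between these
legs passes through the root by two variable legs, so it is good.

Suppose now that every cluster has a leg in $\mathcal O$. Delete the root and
attach all legs in $\mathcal O$ to a new vertex $t$. The resulting graph $G$ is
connected. If some Jacobian vertex $v$ can reach $t$ in $G$ without its own link,
take the route from the equation leg through the root and $v$ to $t$. It enters $v$
by the vector leg and leaves by a Gaussian leg, so it is good.

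Otherwise, every link is a bridge of $G$ that separates its Jacobian vertex from
$t$. Choose a Jacobian vertex $v$ whose side $B$ of its link is smallest. Then $B$
contains no vertex of another Newton factor, since the link of that factor would
cut off a subset of $B\setminus\{v\}$. Thus $B$ consists of $v$ and of copies of
$\xi$ paired with $v$. As the term is not principal, there are at most $d-2$ such
copies. It follows that $v$ has a free Gaussian leg, which lies in $\mathcal I$,
and that one of the other $d-1$ factors lies outside $B$. Enter by this free leg,
pass through $v$ and the root to that factor, and continue to $t$ in the connected
graph $G\setminus B$. This route is good.

By (ii), the remaining terms contribute at most $C\Lambda\eps$. This proves
\eqref{E1}.

(iv) \emph{Proof of \eqref{E2}.} Regard $\gamma J(\xi)^T$ as a sum of special
Newton factors. Their multiplier vertex is $I_m$, and its second leg is always
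free. By \eqref{WICK}, $\gamma\mathcal JJ(\xi)^T$ is a sum of networks with root
$kT_k$, in which the last factor is special and every cluster has a free leg.
Arguments (i)--(iii) apply to these networks without change. The principal terms
add up to $d\cdot\gamma d\,(d-1)!\,I=I$. This proves \eqref{E2}.

(v) \emph{Proof of \eqref{E3}.} The terms of $\kappa_l(x)$ in which every factor is
$\xi$ add up to $\kappa_l(\xi)$. Those with one factor from $R$ and $l-1$ copies of
$\xi$ add up to $l!\Sym R_l$. By (ii), the terms with a lower vertex or with at
least two minor vertices satisfy the required bound. Any remaining term has at
least one Newton factor, at most one minor vertex and no lower vertex. We claim
that one of its links is not a bridge.

Suppose that all links are bridges. After they are removed, the components form the
nodes of a tree whose edges are the links. This tree has at least two leaves. Each
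leaf contains exactly one vertex of a Newton factor. All Gaussian legs of that
vertex are paired, within the leaf, with copies of $\xi$ or with a factor from $R$.
Some leaf has no minor vertex. Its Newton vertex is a multiple of $T_d$ with at
least $d-1$ Gaussian legs, so this leaf contains at least $d-1$ copies of $\xi$. A
second leaf contains at least one further factor that is not a Newton factor.
Counting also one Newton factor, we obtain $l\ge d+1$. This contradiction proves
the claim.

Remove a link that is not a bridge, and let $v$ be its Jacobian vertex. For any
flattening, the remaining connected network contains a path from $v$ to a free leg
on the side opposite to the vector leg of $v$. This path leaves $v$ by a Gaussian
leg, so it gives a good route. By (ii), this proves \eqref{E3}.
\end{proof}

We next show that $\mu$ and $R$ stay small as long as the sampling errors satisfy
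\begin{align}
  \|e_{i,l}\|_F\le4^{-i}/n\qquad(1\le l\le d). \label{ERR}
\end{align}

\begin{lemma}\label{IND}
Let $C_1$ be sufficiently large, and let \eqref{ERR} hold for $1\le i\le j$. Then
$x^{(j)}$ satisfies $|R|\le A\eps$ and $|\mu|\le A^2\eps$. Moreover, for
$1\le l\le d$,
\begin{align}
  \bigl|(M_l-\alpha K_l)_{\le j}\bigr|_F
  +\bigl|(\Delta_l-\alpha K_l)_{\le j}\bigr|_F\le\frac Cn,
  \qquad |Z_{\le j}|\le\frac{C\Lambda}n. \label{SMALL}
\end{align}
\end{lemma}

\begin{proof}
The bound on $M_l$ follows from \eqref{MATCH} and \eqref{ERR}. The bound on
$\Delta_l$ then follows from \eqref{CUM}, because $K_1=\dots=K_{d-1}=0$ and
$|\cdot|_F$ is submultiplicative. For a tensor $V$ of order at most $k$,
\begin{align}
  \|T_k[V]\|_F\le\|T_k\|_\flat\|V\|_F\le\|V\|_F. \label{CONTR}
\end{align}
Since $\|\cdot\|_\flat\le\|\cdot\|_F$, the bound on $Z_{\le j}$ follows from
\eqref{E0} as soon as $|R|\le1$ and $|\mu|\le1$ are known. It remains to prove the
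bounds on $R$ and $\mu$. We use induction on $j$. For $j=0$, both vanish.

Assume the lemma for $x^{(j-1)}$. By \eqref{LAM} and \eqref{FZ},
\[
  \lambda_{i+1}^\circ=-[\alpha^i]\bigl(\mathcal F-F(\xi)-\lambda^\circ+Z\bigr)
  \qquad(1\le i<\min\{j,N\}),
\]
where the right-hand side is formed from $x^{(j-1)}$. Hence \eqref{E1} shows that
$x^{(j)}$ satisfies
\[
  |\mu|\le C\Lambda(\eps+A\eps+1/n)\le A^2\eps .
\]

For $2\le l\le d$, put $D_l=\Delta_l-l!\Sym R_l$. Passing from $x^{(j-1)}$ to
$x^{(j)}$ changes $[\alpha^j]M_l$ by $l!\Sym R_{j,l}$. By \eqref{CUM}, it changes
$[\alpha^j]\Delta_l$ by the same amount, since $M_1,\dots,M_d$ vanish at
$\alpha=0$. Therefore $(D_l)_{\le j}$ is the same for $x^{(j)}$ and $x^{(j-1)}$.
Applying \eqref{E3} to $x^{(j-1)}$, we obtain
\[
  |(D_l)_{\le j}|\le C\Lambda(\eps+4A^4\eps^2)\le C\Lambda\eps .
\]
For $x^{(j)}$ we have $l!\Sym R_l=(\Delta_l-D_l)_{\le j}$ and
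$|(\Delta_l)_{\le j}|\le2\eps+C/n$. Also $|R_l-\Sym R_l|\le2/n$, because
$R_{i,l}-e_{i,l}$ is symmetric. Thus $|R_l|\le C\Lambda\eps$, and
$|R|\le C\rho^{d-1}\Lambda\eps\le A\eps$.
\end{proof}

In the next lemma, $\nabla^aF$ is regarded as an $m\times n^a$ matrix.

\begin{lemma}\label{END}
Let \eqref{ERR} hold for $1\le i\le N'$. Let $X$ and $\mathcal J_1$ be the values
at $\alpha=1$ of $x^{(N')}$ and of the corresponding $\mathcal J$. Then
\begin{gather}
  \E\|F(X)-b\|\le C\sqrt m\,\Lambda\bigl(2^{-N}+1/n\bigr),\qquad
  \E\sum_{a=2}^d\|\nabla^aF(X)\|\le C\Lambda, \label{RES}\\
  \E\Bigl(\|\gamma J(\xi)J(\xi)^T-I\|+\|\gamma\mathcal J_1J(\xi)^T-I\|
  +\|J(X)-\mathcal J_1\|\Bigr)\le C\Lambda A\eps. \label{JAC}
\end{gather}
\end{lemma}

\begin{proof}
By Lemma \ref{IND} and \eqref{E3}, $|\Delta_l|\le1$ for $2\le l\le d$ when $C_1$ is
large. A tensor with an index of range $n$ satisfies
$\|V\|_F\le\sqrt n\,\|V\|_\flat$. So the coefficients of $\Delta_l$ beyond order
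$N'$ have total Frobenius norm at most $\sqrt n\,2^{-N'}\le1/n$. The polynomial
$\Delta_1$ has no such coefficients. With \eqref{SMALL}, this gives
$\|\Delta_l-K_l\|_F\le C/n$ at $\alpha=1$. By \eqref{CUM},
\begin{align}
  \|\E H_l(X)-K_l\|_F\le C/n\qquad(1\le l\le d). \label{FINAL}
\end{align}
Since $b=T_d[K]$, it follows from \eqref{CONTR} that $\|\E F(X)-b\|\le C/n$. It
also follows from \eqref{E0} that the value of $Z$ at $\alpha=1$ has
$\|\cdot\|_\rho$ norm at most $C\Lambda/n$.

By \eqref{LAM} and \eqref{FZ},
$\sum_{i<N}[\alpha^i](\mathcal F+Z)=-\lambda_N^\circ$. Hence the value of
$\mathcal F$ at $\alpha=1$ is
\[
  -\lambda_N^\circ-\sum_{i<N}[\alpha^i]Z+\sum_{i\ge N}[\alpha^i]\mathcal F .
\]
The three terms have $\|\cdot\|_\rho$ norms at most $2^{-N}|\mu|$, $C\Lambda/n$ and
$2^{-N}|\mathcal F|$, and $|\mathcal F|\le C\Lambda$ by \eqref{E0}. Therefore
$\|F(X)-\E F(X)\|_\rho\le C\Lambda(2^{-N}+1/n)$. Applying Lemma \ref{MOM} to the
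$m$ entries proves the first bound in \eqref{RES}.

For $a\ge1$, we have
$\nabla^aF(X)=\sum_{k\ge a}\frac{k!}{(k-a)!}T_k[H_{k-a}(X)]$. When \eqref{APP} is
inserted, only moments $M_l$ with $l<d$ occur. By \eqref{FINAL}, \eqref{CONTR} and
\eqref{E0},
\[
  \|\nabla^aF(X)\|_\rho\le C\Lambda,\qquad
  \|J(X)-\mathcal J_1\|_\rho\le C\Lambda/n.
\]
The first two matrices in \eqref{JAC} are the values of
$\gamma\mathcal JJ(\xi)^T-I$ at $\alpha=0$ and $\alpha=1$, so they are controlled
by \eqref{E2}. The matrix bound of Lemma \ref{MOM} now gives the remaining
assertions.
\end{proof}

We can now prove the main result. We count exact arithmetic operations on real
numbers, and drawing a standard Gaussian number counts as one operation.

\begin{theorem}\label{MAIN}
For every $d\ge2$, there are positive constants $c_d$, $C_0$ and $C_2$ with the
following property. Suppose that the polynomial system \eqref{SYS} of degree $d$
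satisfies Assumption \ref{ASS} with
\begin{align}
  \eps\le c_d(\log2m)^{-10d^2}. \label{THR}
\end{align}
Then it has a real solution at which the Jacobian matrix has full row rank.
Algorithm \ref{ALG} computes $y_0$ in $n^{O_d(1)}$ operations. With probability at
least $3/4$, its iterates converge to such a solution $x^*$ and satisfy
\[
  \sigma_{\min}(J(y_k))\ge1,\qquad \|y_k-x^*\|\le2^{-2^k}\qquad(k=0,1,\dots).
\]
\end{theorem}

\begin{proof}
We have $A^4=C_1^4\rho^{8d^2+4d}\le C_1^4(4d^2C_0\log2m)^{10d^2}$. Take
$c_d=C_1^{-4}(4d^2C_0)^{-10d^2}$. Then \eqref{THR} implies Assumption \ref{ASS}
with the value of $\eps$ in \eqref{PAR}, and the lemmas apply.

We first consider the sampling. Condition on the samples of the orders below $j$,
and suppose that they satisfy \eqref{ERR}. Apply \eqref{E0} to $x^{(j-1)}$ with
$U=I_n$ and $k=1$. Together with Lemmas \ref{IND} and \ref{MOM}, this shows that
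every entry of $x_0,\dots,x_{j-1}$ has $L^\rho$ norm at most $C\Lambda\le n$. By
\eqref{LAM} and \eqref{Y}, an entry of $Y_{j,l}$ is a polynomial of degree at most
$3d$ in these entries, and the absolute values of its coefficients add up to
$n^{O_d(1)}$. Since $6d\le\rho$, H\"older's inequality gives
$\E\|Y_{j,l}\|_F^2\le n^{O_d(1)}$. Moreover, $4^{N'}=n^{O_d(1)}$. By Chebyshev's
inequality, for a large enough $C_2$, condition \eqref{ERR} fails at order $j$ with
probability at most $1/(8N')$. Thus it holds at all orders with probability at
least $7/8$. Each sample costs $n^{O_d(1)}$ operations, which proves the bound on
the work.

Now fix tensors $P_{j,l}$ that satisfy \eqref{ERR}, so that Lemma \ref{END} applies
to $y_0=X$. By Markov's inequality, with probability at least $7/8$ over $\xi$, the
three random quantities in \eqref{RES} and \eqref{JAC} are at most $24$ times the
bounds on their means. We work on this event. For large $C_1$, each norm in
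\eqref{JAC} is then at most $1/8$. As $\gamma\le1/4$,
\[
  \sigma_{\min}(J(y_0))\ge\frac{7/8}{\gamma\|J(\xi)\|}-\frac18
  \ge\frac{7/8}{\sqrt{9\gamma/8}}-\frac18\ge\frac43 .
\]
By Taylor's formula, $J$ is Lipschitz continuous on the unit ball about $y_0$, with
a constant $L=C\Lambda\ge1$. Put $r_k=\|F(y_k)-b\|$. Since $\sqrt m\le2^{N/2}$ and
$\sqrt m/n\le\eps^2$,
\[
  Lr_0\le C(2d^2N)^{4d^2}2^{-N/2}+C\Lambda^2\eps^2\le\frac16
\]
when $C_0$ and $C_1$ are large.

On the ball of radius $1/(3L)$ about $y_0$, we have $\sigma_{\min}(J)\ge1$. If
$y_k$ lies in this ball and $r_k\le r_0$, then $\|y_{k+1}-y_k\|\le r_k$ and
$r_{k+1}\le Lr_k^2/2\le r_k/2$. By induction, the steps have total length at most
$2r_0\le1/(3L)$, so all iterates stay in the ball. They converge to a solution
$x^*$ with $\sigma_{\min}(J(x^*))\ge1$. Finally, $Lr_k/2\le12^{-2^k}$, and so
$\|y_k-x^*\|\le2r_k\le2^{-2^k}$.

All of this happens with probability at least $(7/8)^2>3/4$. In particular, a
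regular solution exists.
\end{proof}

\begin{corollary}
Let $G:\R^n\to\R^m$ be a homogeneous polynomial map of degree $d\ge2$. Suppose that
$F=G-\E G(\xi)$ and $b=-\E G(\xi)$ satisfy the hypotheses of Theorem \ref{MAIN}.
Then $G$ has a nonzero real zero, and $G(\R^n)=\R^m$.
\end{corollary}

\begin{proof}
Theorem \ref{MAIN} gives a zero $x^*$ of $G$ at which $G'$ has full row rank. Since
$G'(0)=0$, we have $x^*\ne0$. The image of $G$ contains a neighbourhood of the
origin and is invariant under positive scaling.
\end{proof}

\section{Examples}

We give three examples, all of them analytical. The first shows that the theorem
allows nearly as many equations as unknowns.

\begin{example}
Index the unknowns by $\mathbb Z/n\mathbb Z$, and index the equations by any $m$
distinct residues. Choose arbitrary signs $s_{j_1\dots j_d}=\pm1$ that are
symmetric in their indices. Let $F=T_d[H_d]$, where
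\[
  (T_d)_{i\,j_1\dots j_d}=
  \begin{cases}
    n^{-(d-1)/2}s_{j_1\dots j_d},&j_1+\dots+j_d\equiv i\pmod n,\\
    0,&\text{otherwise}.
  \end{cases}
\]
The slices have disjoint supports of size $n^{d-1}$, so \eqref{NORMAL} holds. The
matrix in Assumption \ref{ASS}(a) has $n^{d-a-1}$ nonzero entries in each row and
$mn^{a-1}$ in each column. Its squared norm is at most the product of its largest
absolute row and column sums, which is $m/n$. By Remark \ref{REMK}, Theorem
\ref{MAIN} applies to every choice of signs and every $\|b\|\le1$, provided that
\[
  m\,(\log2m)^{20d^2}\le c_d^2\,n .
\]
A Jacobian matrix of full row rank requires $m\le n$. So the permitted number of
equations is optimal up to a polylogarithmic factor.
\end{example}

The second example explains why all equations must have the same dominant degree.

\begin{example}
Let $2\le k<d$, and let $h_k$ be the monic Hermite polynomial of degree $k$ in one
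variable. In the unknowns $y_{ir}$, $z_{ai}$ and $w$, put
\begin{align*}
  q_i&=p^{-1/2}\sum_{r=1}^ph_k(y_{ir})\qquad(1\le i\le p),\\
  g_a&=p^{-1/2}\Bigl(h_a(w)+\sum_{i=1}^ph_{d-k}(z_{ai})\,q_i\Bigr)\qquad(a=1,2).
\end{align*}
The system $q=0$ satisfies Assumption \ref{ASS} in degree $k$ with
$\eps=p^{-1/2}$. The leading tensors of $g_1$ and $g_2$ are orthogonal and have
norm $\binom dk^{-1/2}$. Each is a sum of $p$ tensors of equal norm on disjoint
sets of variables. Hence, after scaling, the system $g=0$ satisfies Assumption
\ref{ASS} in degree $d$ with $\eps=O_d(p^{-1/2})$. Together, the $m=p+2$ equations
imply $w=0$ and $w^2=1$. Thus two blocks of different degrees can be inconsistent,
even though each satisfies the assumption with $\eps=O_d(m^{-1/2})$.
\end{example}

When the lower coefficients vanish, the case $a=d-1$ of Assumption \ref{ASS}(a)
says that $\E[J(\xi)^TJ(\xi)]$ is small. The third example shows that this alone is
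not enough.

\begin{example}
For $y\in\R^p$, the polynomials
\[
  u(y)=\|y\|^2-p,\qquad v(y)=\|y\|^4-2(p+2)\|y\|^2+p(p+2)
\]
have Hermite components only in degrees $2$ and $4$, respectively. Consider the
quartic system
\[
  v(y)=0,\qquad v(z)=0,\qquad u(y)u(z)=0
\]
on $\R^{2p}$. It has no solution, because $v=-2p$ wherever $u=0$. Its three leading
tensors are orthogonal, and we scale them to norm one. Parts (b) and (c) of
Assumption \ref{ASS} hold trivially. Each leading tensor is invariant under
separate rotations of $y$ and $z$. So the flattening that separates one of its
variable indices from the other three has singular values of multiplicity at least
$p$, and hence norm at most $p^{-1/2}$. It follows that the matrices in Assumption
\ref{ASS}(a) with $a=1$ and $a=3$ have norm at most $\sqrt{3/p}$. Letting $p$ grow,
we see that the condition for $a=2$ cannot be omitted.
\end{example}

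\section{Conclusions}

For polynomial systems of any fixed degree that satisfy Assumption \ref{ASS} and
\eqref{THR}, the existence of a solution follows from a test on the coefficients.
With probability at least $3/4$, so does the nonsingularity of the Jacobian
matrices along the Newton iterates of Algorithm \ref{ALG}. The threshold of the
test does not depend on $n$, and it depends on $m$ only through a power of
$\log m$.

The result is one of complexity theory. We have not optimized the constants or the
exponent $10d^2$, the sample size is a large polynomial, and we make no claim about
practical speed. For $d\ge3$, we do not know whether the logarithm in \eqref{THR}
can be removed, or which further condition would allow several dominant degrees.

\end{document}
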